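\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\TN}{\mathsf{NN}^{\mathrm{thr}}}
\newcommand{\DN}{\mathsf{NN}^{\mathrm{drop}}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Loss Minimization Yields Multicalibration\\ Without Unlucky Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
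\maketitle

\begin{abstract}
Multicalibration asks that a predictor be calibrated on every group that a given family of auditors can recognize. B\l asiok, Gopalan, Hu, Kalai and Nakkiran proved that minimizing the squared loss over ReLU networks with $n$ nodes gives multicalibration against networks with $k$ nodes, unless $n$ lies in a bounded set of \emph{unlucky} sizes. That set depends on the unknown distribution, so the theorem does not certify any particular class of predictors.

We remove the exceptions and keep the same error bound. For every $n$, $k$ and $\alpha\in(0,1)$, we construct a class that contains all $n$-node networks and consists of networks with $n+O(k\alpha^{-2}\log(2/\alpha))$ nodes. Under \emph{every} distribution, every predictor whose loss is within $\varepsilon$ of the best in this class has multicalibration error at most $\sqrt{\alpha+\varepsilon}$. No regularizer is used, and the size does not depend on the input dimension. On a finite domain $\X$ the networks need only ReLU nodes, and $O(k\alpha^{-1}\log(2|\X|))$ additional nodes also suffice. On general domains they use some threshold nodes. We show that ReLU nodes alone cannot give such a result once the domain contains a line segment. Finally, for networks evaluated with dropout, we show that the unrestricted class of $n$-node networks works at every sufficiently large $n$, with a threshold that does not depend on the distribution.
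\end{abstract}

\section{Introduction}

Consider an unknown distribution $\mD$ over pairs $(x,y)\in\X\times\{0,1\}$, and a predictor $f:\X\to[0,1]$ that estimates the probability that $y=1$ given $x$. The usual way to obtain $f$ is to fix a class $\mF$ of predictors and to minimize over it a loss such as
\[
L_\mD(f):=\E_{(x,y)\sim\mD}\bigl[(y-f(x))^2\bigr].
\]
We call $f\in\mF$ \emph{$\varepsilon$-loss-optimal} if $L_\mD(f)\le\inf_{f'\in\mF}L_\mD(f')+\varepsilon$.

The best predictor in a class can still be systematically wrong on a simple subpopulation. Multicalibration, introduced by H\'ebert-Johnson, Kim, Reingold and Rothblum \cite{HKRR18}, rules this out. We use the formulation of \cite{KKGKR22}, which is also the one in \cite{BGHKN24}.

\begin{definition}[Multicalibration]\label{def:mc}
An \emph{auditor} is a function $c:\X\times[0,1]\to[-1,1]$. Given a class $\mC$ of auditors, a predictor $f$ is \emph{$(\mC,\gamma)$-MC} under $\mD$ if every $c\in\mC$ satisfies
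\[
\bigl|\E_{(x,y)\sim\mD}[c(x,f(x))\,(y-f(x))]\bigr|\le\gamma .
\]
\end{definition}

\subsection{Loss Minimization and Multicalibration}

The two goals are linked by the boosting \emph{update} of \cite{HKRR18}. For $c\in\mC$ and $\beta\in[-1,1]$, it maps $f$ to
\begin{equation}\label{eq:update}
U_{c,\beta}[f](x):=\clip\bigl(f(x)+\beta\,c(x,f(x))\bigr),
\end{equation}
where $\clip$ is the projection onto $[0,1]$. If $c$ has correlation $\beta$ with the residual $y-f(x)$, the update lowers the loss by at least $\beta^2$. It also makes the predictor larger. The improved predictor may therefore lie outside the class, in which case it says nothing about whether $f$ was optimal.

B\l asiok, Gopalan, Hu, Kalai and Nakkiran \cite{BGHKN24} got around this by considering all sizes together. Let $\NN_n$ be the predictors computed by ReLU networks with $n$ nodes, and let $\NN_k^*$ be the auditors computed with $k$ nodes. Their main theorem \cite[Theorem 1.2]{BGHKN24} says that each distribution has a set of at most $(k+2)/\alpha$ unlucky sizes, and that for all other $n$, every $\varepsilon$-loss-optimal $f\in\NN_n$ is $(\NN_k^*,\sqrt{\alpha+\varepsilon})$-MC. The reason is that the optimal loss is monotone in $n$ and bounded, so it can drop sharply only a few times.

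Here the distribution is chosen first and the good sizes second. A learner who commits to a size, however large, receives no guarantee. Two remedies are offered in \cite{BGHKN24}. One is to regard $n$ as random, which makes the guarantee probabilistic. The other is to penalize size, which changes the objective. Their motivating question, however, concerned plain loss minimization over a fixed class. In its distribution-free form it reads as follows.

\medskip
\noindent\textbf{Question 1: Is there a single class of networks of bounded size whose loss minimizers are multicalibrated under every distribution?}
\medskip

Such a class must be able to absorb an update even when its size budget is exhausted, so it must forget something. Simply dropping an old update does not work. Later auditors read the current prediction and may be arbitrarily steep in it, so a small early change can alter the final output everywhere.

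\subsection{Our Contribution: One Class for All Distributions}

We answer Question 1 affirmatively. Let $\TN_n$ be defined like $\NN_n$, except that each node may use the threshold activation $\mathbf 1[z\ge0]$ in place of the ReLU.

\begin{theorem}\label{thm:main}
Let $\X\subseteq\R^d$, $k\ge1$ and $\alpha\in(0,1)$. There are classes $\mF_0\subseteq\mF_1\subseteq\cdots$ such that for \textbf{every} $n\ge0$, \textbf{every} distribution $\mD$ over $\X\times\{0,1\}$ and every $\varepsilon\ge0$, every $\varepsilon$-loss-optimal $f\in\mF_n$ is $(\NN_k^*,\sqrt{\alpha+\varepsilon})$-MC. The classes can be chosen in either of the following ways.
\begin{enumerate}
\item[(a)] For arbitrary $\X$,
\[
\NN_n\subseteq\mF_n\subseteq\TN_{n+s},\qquad s=O\Bigl(\frac{k}{\alpha^2}\log\frac2\alpha\Bigr),
\]
and only $O(\alpha^{-3/2})$ nodes are thresholds.
\item[(b)] For finite $\X$,
\[
\NN_n\subseteq\mF_n\subseteq\NN_{n+s},\qquad
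s=O\Bigl(\frac k\alpha\cdot\min\Bigl\{\log(2|\X|),\ \frac1\alpha\log\frac2\alpha\Bigr\}\Bigr).
\]
\end{enumerate}
All implied constants are absolute.
\end{theorem}

The auditors, the objective and the error bound are exactly those of \cite{BGHKN24}, and the number of unlucky indices falls from $(k+2)/\alpha$ to zero. The price is an additive number of nodes that does not depend on $n$. Since $\mF_n\supseteq\NN_n$, the optimal loss can only improve. Since $\mD$ is arbitrary, the same class also works for every empirical distribution, and after retraining under any distribution shift.

\paragraph{A Generalization.}
The construction behind part (a) treats auditors as black boxes. It needs no bound on their Lipschitz constants or on their statistical complexity.

\begin{theorem}\label{thm:general}
Let $\X$ be any domain, $\mC$ any class of auditors, $h$ any predictor, and $\alpha\in(0,1)$. There is a class $\mF(h)$ containing $h$, each member of which is computed from $h$ using $O(\alpha^{-2}\log(2/\alpha))$ updates and one decision tree with $O(\alpha^{-3/2})$ comparisons, with the following property. For every $\mD$ and $\varepsilon\ge0$, every $\varepsilon$-loss-optimal $f\in\mF(h)$ is $(\mC,\sqrt{\alpha+\varepsilon})$-MC. The property also holds for the union of the classes $\mF(h)$ over any set of predictors $h$.
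\end{theorem}

\paragraph{A Local Search Perspective.}
At a lucky size, the argument of \cite{BGHKN24} shows that a miscalibrated network is beaten by some other network of the same size, but it does not say how to get from one to the other. Our proof gives an explicit step. If an auditor has correlation $\beta$ with the residual of $f$, then one update together with one pruning or rounding operation lowers the loss by at least $\beta^2-\alpha$ and \emph{stays in the class}. So Theorem~\ref{thm:general} needs only optimality with respect to these edits. The edits can be repeated indefinitely, under changing distributions, without exceeding the size bound.

\paragraph{Proof Sketch.}
A decision tree can forget cheaply. Under any distribution, deleting the least likely $\alpha$ fraction of its leaves changes its output with probability at most $\alpha$. Updates act separately on each input, so this remains true if the tree is followed by any number of updates, however steep.

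Our predictors are therefore trees followed by a short sequence of updates. Whenever we append an update, we prune the tree. After $\ell=O(\alpha^{-1}\log(2/\alpha))$ steps, only about $1/\alpha$ leaves remain. We then round the output to $O(\alpha^{-1/2})$ values, which costs at most $\alpha$ in loss. The rounded predictor is itself a tree, in which each old leaf branches on the result of the pending updates. This restores the original number of leaves and empties the sequence, and the cycle starts again. A whole sequence of updates causes only one round of branching, which is why pruning can keep up with growth.

\subsection{Lower Bound}

Theorem~\ref{thm:main} uses either a finite domain or threshold nodes. One cannot dispense with both, at any size and for any choice of class.

\begin{theorem}\label{thm:lower}
Suppose that $\X\subseteq\R^d$ contains a line segment of positive length. For every $\varepsilon\in(0,1)$ there is $k=O(\varepsilon^{-1}\log(2/\varepsilon))$ with the following property. For every $\gamma<1/4$, every $n$ and every nonempty $\mF\subseteq\NN_n$, there are a distribution $\mD$ and an $\varepsilon$-loss-optimal $f\in\mF$ that is not $(\NN_k^*,\gamma)$-MC.
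\end{theorem}

In particular, Theorem~\ref{thm:main} would be false with $\mF_n=\NN_n$.

\subsection{Multicalibration from Dropout}

There is a third way around Theorem~\ref{thm:lower}, which is to let the prediction be random. Let $\DN_n$ be the class of \emph{all} ReLU networks with $n$ hidden nodes, in which each hidden node is kept independently with probability $u$ and is otherwise set to zero \cite{SHKSS14}. The loss and the multicalibration error refer to the resulting random prediction; see Section~\ref{sec:dropout}.

\begin{theorem}\label{thm:dropout}
Let $\X\subseteq\R^d$. For every $n\ge2$, $k\ge1$, $\varepsilon\ge0$ and every $\mD$, every $\varepsilon$-loss-optimal $f\in\DN_n$ is $(\NN_k^*,\sqrt{\alpha+\varepsilon})$-MC, where
\begin{enumerate}
\item[(a)] $\alpha=2(k+2)\lceil\log_2n\rceil/\sqrt n$ if $u=1/2$;
\item[(b)] $\alpha=3(k+2)\lceil\log_2n\rceil/n$ if $u$ is drawn uniformly from $[1/2,1]$ at each evaluation.
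\end{enumerate}
\end{theorem}

The theorem of \cite{BGHKN24} guarantees that \emph{some} size up to about $k/\alpha$ is good. In part (b), \emph{every} size beyond $O((k/\alpha)\log(2k/\alpha))$ is good, and the class does not depend on $k$ or $\alpha$.

\subsection{Related Work}

The closest work is \cite{BGHKN24}, from which we take the setting and the use of the update \eqref{eq:update} inside a network. Later papers \cite{JDNW25,GL26} point out that its guarantee is nonconstructive. Jin, Ding, Ngo and Wu \cite{JDNW25} obtain multicalibration from one loss minimization over tree ensembles, under a ``loss saturation'' assumption on the distribution, which says that a second round would gain little. Globus-Harris and Livni Navon \cite{GL26} analyze a sequence of loss minimizations, each of which receives the previous prediction as a feature. The supersimulators of Dwork and Tankala \cite{DT25} fool distinguishers larger than themselves, at a size that again depends on the target. For calibration without groups, \cite{BGHN23} relates smooth calibration to optimality under Lipschitz post-processing. Optimal sample complexities for multicalibration are established in \cite{CLNR26,NR26} using dedicated algorithms, and \cite{HDNS24} measures the multicalibration of trained models. We do not know of an earlier answer to Question 1.

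Several of our tools have precedents. Exchanging an old term for a new one is a known way to keep \emph{additive} models small \cite{CCG07,SSZ10}. Merging states with similar predictions comes from boosting with branching programs \cite{MM02}, and is used for multicalibration in \cite{GKRSW22}. There it bounds the width of the program, while the length grows with the number of rounds. Randomized rounding of forecasts is standard \cite{KF08}. Our lower bound uses the sawtooth networks and crossing counts of Telgarsky \cite{Tel16}. That redundancy lets dropout networks imitate ordinary ones is shown in \cite{MPPSS22}.

\subsection{Paper Organization}

Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:upper} proves Theorems~\ref{thm:main} and~\ref{thm:general}, with finite domains treated in Section~\ref{sec:finite} and dropout in Section~\ref{sec:dropout}. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:discussion} discusses limitations.

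\section{Preliminaries}\label{sec:prelims}

All functions are assumed measurable. We write $L$ for $L_\mD$ when the distribution is clear.

We use the network model of \cite{BGHKN24}. A network is a sequence of nodes, each of which applies $\relu(z)=\max(0,z)$ to an affine function of the input and of the earlier nodes. Weights are arbitrary reals, and the last node is the output. The class $\NN_n$ consists of the functions $\X\to[0,1]$ computed with $n$ nodes, and $\NN_0=\{0\}$. The class $\NN_k^*$ consists of the functions $\X\times[0,1]\to[-1,1]$ computed with $k$ nodes, where the output node may omit the ReLU. These classes, and likewise $\TN_n$, grow with their index, since unused nodes can be added.

When we build a network, we call a quantity \emph{available} if it is an affine function of the input and of the nodes built so far. Later nodes can use an available quantity at no cost. The identity $\clip(z)=\relu(z-\relu(z-1))$ computes $\clip$ with two nodes. Hence, as in \cite[Lemma 3.2]{BGHKN24}, if a predictor $g$ is available and $c\in\NN_k^*$, then $U_{c,\beta}[g]$ can be computed with at most $k+2$ further ReLU nodes.

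We use two simple facts repeatedly. First, updates are \emph{pointwise}: if $g(x)=g'(x)$ at some $x$, then $U_{c,\beta}[g](x)=U_{c,\beta}[g'](x)$. Second, since the squared error lies in $[0,1]$, any two predictors satisfy
\begin{equation}\label{eq:disagree}
L(g')\le L(g)+\Pr_{\mD}[g'(x)\ne g(x)].
\end{equation}

\section{Multicalibration from Loss Minimization over a Fixed Class}\label{sec:upper}

We begin with the standard analysis of one update.

\begin{lemma}[{\cite{HKRR18}; see \cite[Lemma 3.1]{BGHKN24}}]\label{lem:update}
Let $f$ be a predictor, $c$ an auditor, and $\beta=\E[c(x,f(x))(y-f(x))]$. Then $L(U_{c,\beta}[f])\le L(f)-\beta^2$.
\end{lemma}
\begin{proof}
Clipping does not increase the distance to $y$. So the left side is at most
\[
\E\bigl[(y-f(x)-\beta c(x,f(x)))^2\bigr]=L(f)-2\beta^2+\beta^2\,\E[c(x,f(x))^2]\le L(f)-\beta^2.\qedhere
\]
\end{proof}

The following property replaces exact closure under updates.

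\begin{definition}\label{def:closed}
A class $\mF$ is \emph{$\alpha$-closed} for $\mC$ if for every $\mD$, $f\in\mF$, $c\in\mC$ and $\beta\in[-1,1]$, there is $f'\in\mF$ with
\[
L_\mD(f')\le L_\mD(U_{c,\beta}[f])+\alpha .
\]
\end{definition}

The predictor $f'$ may depend on $\mD$, but the class does not. Any union of $\alpha$-closed classes is $\alpha$-closed.

\begin{lemma}\label{lem:closed}
If $\mF$ is $\alpha$-closed for $\mC$, then under every $\mD$, every $\varepsilon$-loss-optimal $f\in\mF$ is $(\mC,\sqrt{\alpha+\varepsilon})$-MC.
\end{lemma}
\begin{proof}
Fix $c\in\mC$. Take $\beta$ from Lemma~\ref{lem:update} and $f'$ from Definition~\ref{def:closed}. Then
\[
L(f)-\varepsilon\le L(f')\le L(f)-\beta^2+\alpha,
\]
so $\beta^2\le\alpha+\varepsilon$.
\end{proof}

\paragraph{The class.}
Fix $\mC$, $h$ and $\alpha\in(0,1)$, and put
\[
q=\lceil1/\alpha\rceil\ge2,\qquad B=\Bigl\lceil\frac1{2\sqrt\alpha}\Bigr\rceil,\qquad
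S_0=q(B+1),\qquad S_{t+1}=S_t-\lfloor S_t/q\rfloor .
\]
Let $\ell$ be the first index with $S_\ell\le q$. Since $S_{t+1}\le(1-1/q)S_t+1$, we have $S_{t+1}-q\le(1-1/q)(S_t-q)$, and therefore $S_t-q\le qBe^{-t/q}$. As $S_t$ is an integer, this gives
\begin{equation}\label{eq:ell}
\ell\le q\ln(qB)+1=O\bigl(\alpha^{-1}\log(2/\alpha)\bigr).
\end{equation}
We now define, in order:
\begin{itemize}
\item A \emph{seed} is either $h$ or a constant function with value in $[0,1]$.
\item A \emph{chain} is a predictor obtained by applying at most $\ell+1$ updates to a seed.
\item A \emph{tree} is a binary decision tree whose leaves are labeled by seeds and whose internal nodes make tests ``$g(x)\ge\theta$'', where $g$ is a chain and $\theta\in\R$. At most $2q$ distinct chains may appear in the tests. On input $x$, the tree outputs $\sigma(x)$, where $\sigma$ is the seed at the leaf that $x$ reaches.
\item For $0\le t\le\ell$, a \emph{stage-$t$ predictor} is obtained by applying exactly $t$ updates to a tree with at most $S_t$ leaves.
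\end{itemize}
Each update may use any $c\in\mC$ and any $\beta\in[-1,1]$. Let $\mF(h)$ be the set of predictors of all stages $0,\dots,\ell$. It contains $h$, as a tree with one leaf.

\begin{lemma}[Pruning]\label{lem:prune}
Let $\tau$ be a tree with at most $S_t$ leaves. For every $\mD$ there is a tree $\tau'$ with at most $S_{t+1}$ leaves such that $\Pr_\mD[\tau'(x)\ne\tau(x)]\le\alpha$.
\end{lemma}
\begin{proof}
Suppose that $\tau$ has $S$ leaves, and mark the $\lfloor S/q\rfloor$ leaves that are least likely to be reached. Their total probability is at most $1/q\le\alpha$. Since $q\ge2$, some leaf is unmarked.

Delete the marked leaves one at a time, each time replacing the parent of the deleted leaf by the subtree of its sibling. No new test is introduced, and an input that originally reached an unmarked leaf still reaches that leaf. The result has $S-\lfloor S/q\rfloor$ leaves. This expression is nondecreasing in $S$, so it is at most $S_{t+1}$.
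\end{proof}

For $\theta\in[0,1)$ and $v\in[0,1]$, let $R_\theta(v)=\lfloor Bv+\theta\rfloor/B$. This lies in $\{0,1/B,\dots,1\}$.

\begin{lemma}[Rounding]\label{lem:round}
For every predictor $g$ and every $\mD$, there is $\theta\in[0,1)$ with $L(R_\theta\circ g)\le L(g)+\alpha$.
\end{lemma}
\begin{proof}
For fixed $v$ and uniformly random $\theta$, the value $R_\theta(v)$ has mean $v$ and lies in an interval of length $1/B$. Its variance is thus at most $1/(4B^2)\le\alpha$, which gives $\E_\theta[(y-R_\theta(v))^2]\le(y-v)^2+\alpha$. Put $v=g(x)$, average over $\mD$, and choose a $\theta$ that does no worse than the average.
\end{proof}

\begin{lemma}\label{lem:key}
The class $\mF(h)$ is $\alpha$-closed for $\mC$.
\end{lemma}
\begin{proof}
Fix $\mD$, an update $U$, and a stage-$t$ predictor $f=U_t\cdots U_1[\tau]$.

\emph{Case $t<\ell$.} Take $\tau'$ from Lemma~\ref{lem:prune}, and let $f'=UU_t\cdots U_1[\tau']$. This is a predictor of stage $t+1$. Updates are pointwise, so $f'$ agrees with $U[f]$ wherever $\tau'$ agrees with $\tau$. By \eqref{eq:disagree}, $L(f')\le L(U[f])+\alpha$.

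\emph{Case $t=\ell$.} Apply Lemma~\ref{lem:round} to $U[f]$, and let $f'=R_\theta\circ U[f]$. It remains to show that $f'\in\mF(h)$.

The tree $\tau$ has at most $q$ leaves, and hence at most $q-1$ tests. For a leaf $i$ with seed $\sigma_i$, the predictor
\[
g_i=UU_\ell\cdots U_1[\sigma_i]
\]
is a chain. Because updates are pointwise, $f'(x)=R_\theta(g_i(x))$ for every $x$ that reaches leaf $i$. Moreover,
\[
R_\theta(g_i(x))=\frac1B\sum_{j=1}^B\mathbf 1\Bigl[g_i(x)\ge\frac{j-\theta}B\Bigr].
\]
The thresholds here increase with $j$, so this function is computed by a decision tree that tests only $g_i$ and has $B+1$ constant leaves. Replace each leaf $i$ of $\tau$ by this tree. The result computes $f'$, has at most $q(B+1)=S_0$ leaves, and tests at most $(q-1)+q<2q$ distinct chains. Thus $f'$ is a predictor of stage $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The multicalibration guarantee, for $\mF(h)$ and for unions, follows from Lemmas~\ref{lem:key} and~\ref{lem:closed}. To evaluate a member of $\mF(h)$, we evaluate at most $2q$ chains, a tree with fewer than $S_0=O(\alpha^{-3/2})$ tests, and at most $\ell$ final updates. The total number of updates is at most $(2q+1)(\ell+1)$, which is $O(\alpha^{-2}\log(2/\alpha))$ by \eqref{eq:ell}.
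\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\mC=\NN_k^*$ and $\mF_n=\bigcup_{h\in\NN_n}\mF(h)$. These classes are nested and satisfy $\NN_n\subseteq\mF_n$. By Theorem~\ref{thm:general}, only the size bound needs proof.

Compute $h$ once, with $n$ nodes, so that all seeds are available. Each update costs at most $k+2$ nodes. Once the chains have been computed, each test of the tree costs one threshold node.

For a leaf $i$, let $m_i(x)$ be the number of tests on the path to $i$ whose outcome on $x$ disagrees with that path. This is an affine function of the threshold nodes. It is $0$ if $x$ reaches $i$, and at least $1$ otherwise. Since seeds take values in $[0,1]$,
\[
\tau(x)=\relu\Bigl(\sum_i\relu\bigl(\sigma_i(x)-m_i(x)\bigr)\Bigr).
\]
So the tree costs at most $2S_0$ nodes, of which fewer than $S_0$ are thresholds. Altogether, $s=(k+2)(2q+1)(\ell+1)+2S_0$ additional nodes suffice.
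\end{proof}

\subsection{Finite Domains}\label{sec:finite}

Now let $\X$ be finite. In any fixed network, the input $z$ of a threshold node takes finitely many values on $\X$. On these values, $\mathbf 1[z\ge0]=\clip(1+\Gamma z)$ for large enough $\Gamma$. So each threshold node can be replaced by two ReLU nodes, which proves Theorem~\ref{thm:main}(b) with the second term of the minimum.

For the first term we use a different class. It has a fixed number of blocks, and each block resets the prediction on a set of inputs. One constraint ensures that few inputs escape all the resets. The oldest block can then be replaced by a small table.

Fix a linear function $\pi:\R^d\to\R$ that is injective on $\X$, and order $\X$ by $\pi$. An \emph{interval} is a possibly empty set of consecutive points in this order. Put
\[
q=\lceil1/\alpha\rceil,\qquad K=3q+1,\qquad\lambda=1+1/K,\qquad T=\lceil(K+1)\ln(2|\X|)\rceil .
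\]
Since $\ln\lambda\ge1/(K+1)$, we have $\lambda^T\ge|\X|$. Given a predictor $h$, an \emph{arbitrary} predictor $f_0$, updates $U_1,\dots,U_T$ with auditors in $\NN_k^*$, and intervals $I_1,\dots,I_T$, define
\begin{equation}\label{eq:block}
f_t(x)=\begin{cases}h(x)&\text{if }x\in I_t,\\ U_t[f_{t-1}](x)&\text{otherwise,}\end{cases}
\qquad t=1,\dots,T.
\end{equation}
Let $\rho(x)$ be the largest $t$ with $x\in I_t$, or $0$ if there is none. The \emph{weight} of $x$ is $w(x)=\lambda^{-\rho(x)}\in(0,1]$, and the weight of a set is the sum of the weights of its points. Let $\mG(h)$ consist of all predictors $f_T$ obtained from intervals that satisfy
\begin{equation}\label{eq:weight}
w(\X)\le K .
\end{equation}
The choice $I_T=\X$ gives $w(\X)\le1$ and $f_T=h$, so $h\in\mG(h)$.

\begin{lemma}\label{lem:finite-closed}
The class $\mG(h)$ is $\alpha$-closed for $\NN_k^*$.
\end{lemma}
\begin{proof}
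Fix $\mD$, an update $U$, and $f=f_T\in\mG(h)$. We first find an interval $I$ with
\begin{equation}\label{eq:interval}
\Pr_\mD[x\in I]\le\alpha\qquad\text{and}\qquad w(\X\setminus I)\le K-2.
\end{equation}
If $w(\X)\le K-2$, take $I=\emptyset$. Otherwise $w(\X)>3q-1$. Scan $\X$ in order, and close an interval as soon as its weight reaches $2$. Each interval so formed has weight less than $3$, so the scan completes at least $q$ disjoint intervals. One of them has probability at most $1/q$, and by \eqref{eq:weight} it satisfies \eqref{eq:interval}.

Now shift the blocks. Let $f'$ be defined by \eqref{eq:block} from the initial predictor $f_1$ and the $T$ blocks
\[
(U_2,I_2),\ \dots,\ (U_T,I_T),\ (U,I).
\]
Then $f'=U[f]$ outside $I$, so $L(f')\le L(U[f])+\alpha$ by \eqref{eq:disagree}. The new weights satisfy $w'(x)=\lambda^{-T}$ on $I$, and $w'(x)\le\lambda w(x)$ outside $I$. Hence
\[
w'(\X)\le|\X|\lambda^{-T}+(1+1/K)(K-2)\le1+(K-1)=K,
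\]
and $f'\in\mG(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
It remains to obtain $s=O(k\alpha^{-1}\log(2|\X|))$. Take $\mF_n=\bigcup_{h\in\NN_n}\mG(h)$. By Lemmas~\ref{lem:finite-closed} and~\ref{lem:closed}, only the size bound needs proof.

The value $f_T(x)$ depends on $f_0(x)$ only if $\rho(x)=0$. Such points have weight $1$, so there are at most $K$ of them. We may therefore replace $f_0$ by the piecewise linear function of $\pi(x)$ that interpolates it at these points and is constant beyond the extreme ones (or by $0$, if there are none). This function takes values in $[0,1]$ and becomes available after at most $K$ nodes.

Suppose that $h$ and $f_{t-1}$ are available. Compute $g=U_t[f_{t-1}]$ with $k+2$ nodes. Write $I_t=\{x\in\X:a\le\pi(x)\le b\}$, and put
\[
z(x)=\Gamma\,\relu(a-\pi(x))+\Gamma\,\relu(\pi(x)-b).
\]
For large enough $\Gamma$, we have $z=0$ on $I_t$ and $z\ge1$ on the rest of $\X$. Since $|g-h|\le1$, it follows that on $\X$,
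\[
f_t=g-\relu(g-h-z)+\relu(h-g-z).
\]
So each block costs at most $k+6$ nodes. With one more node for the output, $s=K+T(k+6)+1$ suffices.
\end{proof}

\subsection{Dropout}\label{sec:dropout}

A member $f$ of $\DN_n$ is specified by arbitrary affine functions $A_1,\dots,A_{n+1}$. Given a \emph{mask} $\xi\in\{0,1\}^n$, it computes
\[
a_i=\xi_i\,\relu\bigl(A_i(x,a_1,\dots,a_{i-1})\bigr)\quad(1\le i\le n),\qquad
f_\xi(x)=\clip\bigl(A_{n+1}(x,a_1,\dots,a_n)\bigr).
\]
The mask is independent of $(x,y)$. Conditionally on $u$, its bits are independent, and each equals $1$ with probability $u$. In the loss and in Definition~\ref{def:mc}, we replace $f(x)$ by $f_\xi(x)$ and include $\xi$ in the expectation.

The idea of the proof is that permanently deleting a few random nodes looks almost the same as ordinary dropout. The deleted nodes can then be spent on an update. Let $P_m$ be the distribution of the number of ones among $m$ bits of the mask, and let $\TV$ denote total variation distance.

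\begin{lemma}\label{lem:tv}
Let $1\le s\le n$. If $u=1/2$, then $\TV(P_{n-s},P_n)\le s/\sqrt n$. If $u$ is uniform on $[1/2,1]$, then $\TV(P_{n-s},P_n)\le2s/(n+1)$.
\end{lemma}
\begin{proof}
In the first case, $P_m$ is the average of $P_{m-1}$ and its shift by one. Since $P_{m-1}$ is unimodal,
\[
\TV(P_{m-1},P_m)=\tfrac12\max_jP_{m-1}(j)\le\frac1{2\sqrt m}\le\sqrt m-\sqrt{m-1},
\]
by the usual bound on the central binomial coefficient. Summing over $m$ gives at most $\sqrt n-\sqrt{n-s}\le s/\sqrt n$.

In the second case, for $0\le j\le m$, the identity between beta and binomial tails gives
\[
P_m(j)=2\int_{1/2}^1\binom mj u^j(1-u)^{m-j}\,du=\frac2{m+1}\Pr[\Bin(m+1,1/2)\le j].
\]
The right side decreases with $m$, so $P_n(j)\le P_{n-s}(j)$ for all $j\le n-s$. The distance is therefore $\sum_{j>n-s}P_n(j)\le2s/(n+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dropout}]
Let $r=\lceil\log_2n\rceil$ and $s=(k+2)r$. If $s>n$, then $\alpha\ge1$ and there is nothing to prove, so assume $s\le n$. Fix $c\in\NN_k^*$, and put
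\[
\beta=\E\bigl[c(x,f_\xi(x))(y-f_\xi(x))\bigr],\qquad\phi(\xi)=L(U_{c,\beta}[f_\xi])\in[0,1].
\]
Lemma~\ref{lem:update}, applied on the domain $\X\times\{0,1\}^n$, gives $\E[\phi(\xi)]\le L(f)-\beta^2$.

A node $\relu(z)$ can be protected from dropout by replacing it with a group of $r$ nodes
\[
b_j=\zeta_j\,\relu(z-b_1-\dots-b_{j-1}),\qquad j=1,\dots,r,
\]
where $\zeta_j$ are their mask bits. The first node that is kept outputs $\relu(z)$, and all the others output $0$. Thus $\sum_jb_j=\relu(z)$ unless the whole group is dropped, which has probability at most $2^{-r}\le1/n$.

For a set $J$ of $s$ hidden nodes, define $f^J\in\DN_n$ as follows. Delete the nodes in $J$, treating their values as zero, and append $k+2$ groups. Two groups compute the clipped output of the remaining network, and $k$ groups compute $c$ from $x$ and that output. The output unit of $f^J$ performs the final clipping in \eqref{eq:update}.

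Given a mask for $f^J$, let $\xi'$ be the mask for $f$ that is zero on $J$ and agrees with the given mask on the retained nodes. Unless some group is entirely dropped, $f^J$ outputs $U_{c,\beta}[f_{\xi'}](x)$.

Choose $J$ uniformly at random. The distributions of $\xi'$ and $\xi$ are both invariant under permutations of the coordinates, and their numbers of ones follow $P_{n-s}$ and $P_n$. Their total variation distance is therefore $\TV(P_{n-s},P_n)$. Since $f$ is $\varepsilon$-loss-optimal,
\[
L(f)-\varepsilon\le\E_J[L(f^J)]\le\E[\phi(\xi')]+\frac{k+2}n
\le L(f)-\beta^2+\TV(P_{n-s},P_n)+\frac sn .
\]
By Lemma~\ref{lem:tv}, $\beta^2\le\varepsilon+2s/\sqrt n$ in case (a), and $\beta^2\le\varepsilon+3s/n$ in case (b).
\end{proof}

\section{A Lower Bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. A continuous predictor that crosses $1/2$ takes every value near $1/2$ along the way. A sawtooth auditor can use these values to demand many oscillations at each crossing. We show that a class whose loss minimizers are always multicalibrated must supply a fixed fraction of the oscillations demanded. This is impossible if we start from the member with the most crossings.

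Fix a line segment in $\X$. A \emph{pair} is an ordered pair $(a,b)$ of distinct points on it. A \emph{family} is a finite nonempty set of pairs for which the closed segments from $a$ to $b$ are pairwise disjoint. A predictor $f$ \emph{splits} $(a,b)$ if $f(a)>1/2>f(b)$. Define
\[
\Delta_f(a,b)=f(a)-f(b),\qquad e_f(a,b)=\frac{(1-f(a))^2+f(b)^2}2 .
\]
If $\Delta_f(a,b)>1/2$, then $f$ splits $(a,b)$. Also, by convexity,
\begin{equation}\label{eq:gap}
e_f(a,b)\ge(1-\Delta_f(a,b))^2/4 .
\end{equation}

For a family $P$, let $\mD_P$ choose $(a,b)\in P$ uniformly and output $(a,1)$ or $(b,0)$ with equal probability. Then $L_{\mD_P}(f)$ is the average of $e_f$ over $P$. We say that $P$ is \emph{readable from $f$} if some $c\in\NN_k^*$ has $c(a,f(a))=1$ and $c(b,f(b))=-1$ for all $(a,b)\in P$. Subfamilies of a readable family are readable. For this auditor,
\begin{equation}\label{eq:corr}
\E_{\mD_P}[c(x,f(x))(y-f(x))]=\frac1{|P|}\sum_{(a,b)\in P}\frac{1-\Delta_f(a,b)}2 .
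\end{equation}
If $f$ splits no pair of $P$, the right side is at least $1/4$.

\begin{lemma}\label{lem:pieces}
A predictor $f\in\NN_n$ splits at most $2^n$ pairs of any family.
\end{lemma}
\begin{proof}
Along the segment, each node cuts each interval on which all earlier nodes are affine into at most two parts. So $f$ has at most $2^n$ affine pieces. For a split pair, consider the first point on the way from $b$ to $a$ at which $f=1/2$. It lies in a closed piece on which $f$ is not constant, and such a piece contains at most one point of value $1/2$. Different pairs give different points, and hence different pieces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=\lceil1/\varepsilon\rceil$, let $m$ be the least integer with $2^{m-1}(\varepsilon^2/4)^N\ge2$, and let $k=m+3$. Then $k=O(\varepsilon^{-1}\log(2/\varepsilon))$.

Suppose for contradiction that under every distribution, every $\varepsilon$-loss-optimal member of $\mF$ is $(\NN_k^*,\gamma)$-MC. Since $\gamma<1/4$, equation \eqref{eq:corr} then gives the following.
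\begin{quote}
$(*)$ If $f\in\mF$ splits no pair of a family $P$ that is readable from $f$, then some $f'\in\mF$ has $L_{\mD_P}(f')<L_{\mD_P}(f)-\varepsilon$.
\end{quote}

Let $M$ be the largest number of pairs of one family that a single member of $\mF$ splits. It is finite by Lemma~\ref{lem:pieces}. A family with one pair is readable from any predictor, by the three-node auditor $2\,\clip(A(x))-1$ for a suitable affine function $A$. By $(*)$, an $\varepsilon$-loss-optimal predictor for this family splits its pair. Hence $M\ge1$.

Put $E_j=(1+\varepsilon)/4-j\varepsilon/2$. For $j=0,\dots,N$ we construct $f_j\in\mF$ and a family $P_j$ such that
\begin{equation}\label{eq:invariant}
P_j\text{ is readable from }f_j,\qquad e_{f_j}\le E_j\text{ on }P_j,\qquad|P_j|\ge2^{m-1}(\varepsilon^2/4)^jM .
\end{equation}
The last condition implies $|P_j|\ge2M>0$. Since $E_N<0$, the case $j=N$ is a contradiction.

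\emph{Base case.} Let $f_0\in\mF$ split all $M$ pairs of some family. Choose $\delta>0$ such that $\delta^2\le\varepsilon/4$ and $f_0(a)>1/2+\delta$ for each of these pairs $(a,b)$. For each such pair and each $0\le i<2^m$, let $z_i$ be the first point on the way from $b$ to $a$ at which $f_0=1/2+\delta i/2^m$. By continuity, these points exist and appear in order. The pairs $(z_{2i+1},z_{2i})$, collected over all $M$ original pairs, form a family $P_0$ of size $2^{m-1}M$.

For $(a,b)\in P_0$ we have $f_0(a)\ge f_0(b)=1/2+\eta$ with $0\le\eta\le\delta$. Thus $e_{f_0}(a,b)\le1/4+\eta^2\le E_0$.

To see that $P_0$ is readable, let $\Lambda(z)=2z-4\,\relu(z-1/2)$ be the tent map on $[0,1]$. Its $m$-fold iterate satisfies $\Lambda^{m}(i/2^m)=i\bmod2$. So the auditor
\[
c(x,v)=2\,\Lambda^{m}\bigl(\clip((v-1/2)/\delta)\bigr)-1
\]
has the required values. It uses two nodes for the clipping, $m$ for the iterates and one for the output, so it lies in $\NN_k^*$.

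\emph{Inductive step.} Assume \eqref{eq:invariant} for some $j<N$. Let $Q$ consist of the pairs of $P_j$ that $f_j$ does not split. By the definition of $M$, we have $|Q|\ge|P_j|-M\ge|P_j|/2$. By $(*)$, there is $f_{j+1}\in\mF$ for which the average of $e_{f_{j+1}}$ over $Q$ is less than $E_j-\varepsilon=E_{j+1}-\varepsilon/2$. In particular, $0<E_{j+1}\le(1-\varepsilon)/4$.

Let $Q'\subseteq Q$ consist of the pairs with $e_{f_{j+1}}\le E_{j+1}$. By Markov's inequality,
\[
\frac{|Q'|}{|Q|}\ge1-\frac{E_{j+1}-\varepsilon/2}{E_{j+1}}\ge\varepsilon .
\]
By \eqref{eq:gap}, every pair of $Q'$ has $\Delta_{f_{j+1}}\ge1-\sqrt{1-\varepsilon}\ge\varepsilon/2$. So for each $(a,b)\in Q'$, a uniformly random $\theta\in[0,1]$ satisfies $f_{j+1}(b)<\theta<f_{j+1}(a)$ with probability at least $\varepsilon/2$. Fix a $\theta$ for which this holds on at least an $\varepsilon/2$ fraction of $Q'$, and let $P_{j+1}$ be the set of those pairs.

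Then $|P_{j+1}|\ge(\varepsilon^2/4)|P_j|$. The family $P_{j+1}$ is readable from $f_{j+1}$ by the three-node auditor $2\,\clip(1/2+\Gamma(v-\theta))-1$, for large enough $\Gamma$. This establishes \eqref{eq:invariant} for $j+1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Unlucky sizes are unavoidable for deterministic ReLU networks on a continuous domain. They can be eliminated if the inputs have finite precision, if threshold nodes are allowed, or if the network is evaluated with dropout.

Each of these results has a cost. The classes in Theorem~\ref{thm:main} are explicit, but their last $s$ nodes must follow a prescribed pattern. On general domains, $s$ exceeds the bound $(k+2)/\alpha$ on the number of unlucky sizes in \cite{BGHKN24} by a factor of $O(\alpha^{-1}\log(2/\alpha))$. A learner who is willing to penalize size can therefore use smaller networks \cite[Section 3.1]{BGHKN24}. Theorem~\ref{thm:dropout} concerns the random output of the network, and says nothing about the deterministic network obtained by switching dropout off. Finally, we do not give an efficient algorithm for minimizing the loss. Our descent step is explicit only once a violated auditor has been found.

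\paragraph{Future work.}
The main quantitative question is the right number of updates in Theorem~\ref{thm:general}. We use $O(\alpha^{-2}\log(2/\alpha))$, while the junta example of \cite[Section 4]{BGHKN24} shows that $\Omega(1/\alpha)$ are needed. Also, Theorem~\ref{thm:lower} uses very steep auditors and a fixed $\varepsilon>0$. It leaves open whether ReLU nodes alone suffice on $\R^d$ for auditors that are uniformly Lipschitz in the prediction, or for exact minimizers.

\paragraph{Risks.}
Our guarantees cover only groups that the auditors can recognize from $x$ and the prediction. The error is measured on the scale of the whole population, so it says little about small groups. Our descent step exploits exactly this, since it discards information about inputs of low probability. It should not be used where rare subpopulations need protection of their own.

\end{document}
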